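# The $d/\log d$ barrier for permutation tests based on $U$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation tests based on $U$-statistics attain the minimax rates for multinomial testing in the $\ell_2$ distance. In the $\ell_1$ distance, the known optimal constructions first estimate the kernel from data. We ask what can be achieved when the kernel is chosen in advance. For two-sample testing on $d$ categories, we show that the best squared separation is of order $d/(n_1\log d)$, where $n_1$ is the smaller sample size. This holds for every bounded order, over all kernels, random or not, and over all critical values computed from the pooled sample. The rate is attained by a second-order statistic with random heavy-tailed weights, whereas the same statistic with a nonrandom kernel cannot improve on $d/n_1$. For independence testing on a $d_1\times d_2$ table with $n\ge d_1d_2$, the answer is $d_1d_2/(n\log d_1\log d_2)$. The lower bounds concern the actual power and impose no condition on the kernel.

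## 1 Introduction

Many popular tests, including those based on the maximum mean discrepancy (MMD) and the Hilbert–Schmidt independence criterion (HSIC), fix a kernel, average it over tuples of observations, and calibrate the average by permutation. Kim, Balakrishnan and Wasserman (2022), henceforth KBW, show that this recipe is minimax rate optimal for multinomial two-sample and independence testing in $\ell_2$. For $\ell_1$, their Section 8 departs from the recipe. It uses either a chi-square statistic with random denominators or a kernel whose weights are estimated on a held-out sample.

This paper asks whether that departure is necessary. Could a better kernel, perhaps one with more arguments, reach the $\ell_1$ rate? If not, what rate can it reach?

### 1.1 Kernels chosen in advance and their limitations

Take the kernel $\mathbf 1(x=y)$. A difference of $\ell_1$ size $\epsilon$, spread over all categories, moves the statistic by about $\epsilon^2/d$. Two categories of constant probability create noise of order $1/n_1$. This suggests that $d/\epsilon^2$ observations are needed, as many as for learning the distributions. The optimal tests avoid this cost by locating the large categories and down-weighting them (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016).

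A kernel chosen in advance cannot know where the large categories are. Nevertheless, we show that random weights reduce their effect by a factor of $\log d$, and that no statistic of bounded order does better.

### 1.2 Challenges in lower bounds and related work

Balasubramanian et al. (2021) and Hagrass et al. (2024) prove that MMD tests are suboptimal over certain smoothness classes when the kernel stays fixed as the sample grows. Gerber et al. (2024) show the suboptimality of a particular energy-type statistic in total variation. These results leave room for kernels that depend on the sample size, and such kernels are indeed optimal over Sobolev balls (KBW; Schrab et al., 2023). We know of no earlier sharp $\ell_1$ rate over all kernels of a given order.

Comparing a mean with a standard deviation cannot give such a rate. The entries of a kernel may differ by many orders of magnitude, so its moments may say nothing about its power. The passage from moments to power is also a central difficulty in the low-degree literature (Diakonikolas et al., 2025; Hsieh et al., 2026). Here there is a further obstacle, because the permutation critical value is not a low-degree polynomial of the data.

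Several ingredients come from earlier work. Hard instances that mix large and small categories go back to Batu et al. (2013). Weights with tail $1/x$ are used for $\ell_1$ sketching by Indyk (2006) and Andoni et al. (2011). Our replacement of one coordinate at a time follows Lindeberg's method as used by Mossel et al. (2010). The idea of smoothing a polynomial threshold at the scale of its own derivatives is borrowed from Kane (2011).

### 1.3 Overview of our results

The table gives squared separation rates, each to be capped at one. The first row is known (Diakonikolas and Kane, 2016; KBW, Section 8).

| Tests | Two-sample, $n_1\le n_2$ | Independence, $n\ge d_1d_2$ |
|---|---|---|
| All tests | $d/(n_1\sqrt{\min\{n_2,d\}})$ | $\sqrt{d_1d_2}/n$ |
| Bounded order | $d/(n_1\log d)$ | $d_1d_2/(n\log d_1\log d_2)$ |
| MMD, nonrandom kernel | $d/n_1$ | – |

- **Two-sample testing (Theorem 4.1).** Raising the order from two to any constant does not change the rate. Neither does enlarging the second sample.
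- **Randomization (Proposition 4.3).** For the MMD statistic, the logarithmic gain is available only to random kernels.
- **Independence testing (Theorem 5.1).** HSIC with random kernels gains one logarithm from each margin. This is optimal among statistics of bounded order when $n\ge d_1d_2$.

### 1.4 Outline of the paper

Section 2 defines the tests, and Section 3 states two lemmas on heavy tails. Sections 4 and 5 treat the two testing problems. Section 6 lists what remains open. Full proofs are in the appendices.

**Notation.** We fix $\alpha\in(0,1)$ and $\beta\in(0,1-\alpha)$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\alpha$, $\beta$ and the degree $r$. Results of KBW are numbered as in the arXiv version.

## 2 Background

1. **Two-sample testing.** We observe independent i.i.d. samples $Y_1,\dots,Y_{n_1}\sim p$ and $Z_1,\dots,Z_{n_2}\sim q$ on $d\ge2$ categories, with $2\le n_1\le n_2$. We test $p=q$ against $\|p-q\|_1\ge\epsilon$. The counts are $V_k$ and $W_k$, and the *margins* are $N_k=V_k+W_k$.
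2. **Independence testing.** We observe $n\ge4$ i.i.d. pairs from a law $P$ on a $d_1\times d_2$ table, $d_1,d_2\ge2$, with marginals $p,q$. We test $P=p\otimes q$ against $\|P-p\otimes q\|_1\ge\epsilon$. The counts are $O_{jk}$, and the *margins* are the row and column totals.

For a symmetric kernel $g$, the statistic $U_{n_1,n_2}$ of KBW is the $U$-statistic of
$$g(Y_1,Y_2)+g(Z_1,Z_2)-g(Y_1,Z_2)-g(Y_2,Z_1).$$
Their independence statistic $U_n$ is the $U$-statistic of the product of
$$g_Y(Y_1,Y_2)+g_Y(Y_3,Y_4)-g_Y(Y_1,Y_3)-g_Y(Y_2,Y_4)$$
with the corresponding expression in $g_Z$ and $Z$.

### 2.1 Tests of bounded degree

**Definition 2.1.** A *test of degree $r$* rejects when $T>c$, where $T$ is a polynomial of degree at most $r$ in the counts and $c$ is any function of the margins. The pair $(T,c)$ may depend on the sample sizes, the dimensions and $\epsilon$. It may also be drawn at random, independently of the data.

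Every $U$- or $V$-statistic whose kernel has $r$ arguments is such a polynomial. The statistic $U_{n_1,n_2}$ has degree two, and $U_n$ has degree four. The permutation distribution of $T$ is determined by the margins. The definition therefore covers exact, randomized and Monte Carlo permutation tests, as well as the pooled bootstrap.

### 2.2 Minimum separation

Let $\epsilon_r^\dagger$ be the infimum of those $\epsilon$ for which some test of degree $r$ has uniform type I error at most $\alpha$ and uniform type II error at most $\beta$. Both errors are averaged over the randomness in $(T,c)$. The alternative is empty for $\epsilon>2$, so $\epsilon_r^\dagger\le2$.

## 3 A general strategy with heavy tails

The statistician and the adversary both use the tail $1/x$. The statistician draws i.i.d. weights $w_1,\dots,w_d\in[1,\sqrt d]$ with
$$\mathbb P(w_k\ge x)=1/x,\qquad 1\le x\le\sqrt d, \tag{1}$$
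and uses the kernel $g(x,y)=w_x\mathbf 1(x=y)$. The first lemma says that these weights multiply the worst-case signal by $\log d$ while the noise stays bounded.

**Lemma 3.1 (Random weights).** For every $\eta\in(0,1)$ there is $C(\eta)$ such that, for each $x\in\mathbb R^d$, each of the following holds with probability at least $1-\eta$:
$$\sum_kw_kx_k^2\ge\frac{\log d}{C(\eta)\,d}\|x\|_1^2,\qquad\qquad \Big(\sum_kw_k^2x_k^2\Big)^{1/2}\le\frac2\eta\|x\|_1 .$$

The adversary gives random sizes to $D$ categories. Put $m=\lceil\log_2 2D\rceil$. Let $\nu_D$ give mass $2^{-i}/(2m)$ to $2^i$ for $i=1,\dots,m$, and the remaining mass to $1$. We call these values *levels*. Level $1$ has probability at least $1/2$, and every level $a$ has probability at least $1/(2ma)$. The mean is at most $3/2$, and the top level lies in $[2D,4D]$.

Let $a_k\sim\nu_D$ and $\zeta_k\sim\mathrm{Unif}[1,2]$ be independent. For a polynomial $Q$ on $\mathbb R^D$, write
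$$[Q](a)=\{\mathbb E_\zeta Q(a_1\zeta_1,\dots,a_D\zeta_D)\}^{1/2}.$$
For $K\ge1$, let $\mathcal A=\{\sum_ka_k\le KD\}$ and $\mathcal A'=\{\sum_ka_k\le(K+4)D\}$. The second lemma limits the gain to a logarithm even when the weights $[Q_k]$ depend polynomially on the sizes.

**Lemma 3.2 (Polynomial weights).** Let $Q_0,\dots,Q_D$ have degree at most $s$ and be nonnegative at $(a_k\zeta_k)_k$ whenever $a\in\mathcal A'$. Suppose that $[Q_0]>0$ on $\mathcal A'$, and put $Q_*(x)=\sum_{k\ge1}x_k^2Q_k(x)$. Then
$$\mathbb E\bigg[\mathbf 1_{\mathcal A}\sum_{k=1}^D\frac{[Q_k]}{[Q_0]}\bigg]\le C(s)\,m\,\mathbb E\bigg[\mathbf 1_{\mathcal A'}\frac{[Q_*]}{[Q_0]}\bigg].$$

## 4 Two-sample testing with bounded degree

**Theorem 4.1 (Minimum separation for two-sample testing).** For every $r\ge2$,
$$(\epsilon_r^\dagger)^2\asymp\min\Big\{1,\ \frac{d}{n_1\log d}\Big\}.$$
The upper bound is attained by the permutation test based on $U_{n_1,n_2}$ with the weights (1).

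**Remark 4.2.**

- For small fixed $\epsilon$, tests of bounded degree need $n_1\asymp d/\log d$. Unrestricted tests need only $d^{2/3}$ observations when $n_1=n_2$, and $\sqrt d$ when $n_2\ge d$.
- The order $d/\log d$ is also the cost of estimating $\|p-q\|_1$ to constant accuracy (Valiant and Valiant, 2011).
- The optimal kernel depends on none of $n_1,n_2,\epsilon,\alpha,\beta$.

**Proof sketch.** For the upper bound, we condition on the weights and combine Lemma 3.1 with the two moments method of KBW.

For the lower bound, we let $p$ and $q$ agree on randomly placed large categories with sizes proportional to draws from $\nu_D$. These categories make $T$ fluctuate at some scale $\sigma$, even given the margins. Because $T$ has bounded degree, their total influence relative to $\sigma$ is bounded. Any small category could have been large, so this also bounds the influence of the small categories. We then plant the signal in the small categories one at a time. See Appendices B and E. ∎

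The weights in Theorem 4.1 cannot be fixed once and for all.

**Proposition 4.3 (Nonrandom kernels).** Let $g$ be any nonrandom symmetric kernel. If a test $\mathbf 1(U_{n_1,n_2}>c)$ as in Definition 2.1 has errors at most $\alpha$ and $\beta$ at separation $\epsilon$, then $\epsilon^2\gtrsim\min\{1,d/n_1\}$.

The kernel $\mathbf 1(x=y)$ attains this bound, by Proposition 4.3 of KBW and the Cauchy–Schwarz inequality.

## 5 Independence testing with bounded degree

**Theorem 5.1 (Minimum separation for independence testing).** For every $r\ge4$,
$$\frac{\min\{1,\ d_1d_2/n\}}{\log d_1\log d_2}\ \lesssim\ (\epsilon_r^\dagger)^2\ \lesssim\ \min\Big\{1,\ \frac{d_1d_2}{n\log d_1\log d_2}\Big\}.$$
The two sides match when $n\ge d_1d_2$. The upper bound is attained by the permutation test based on $U_n$, with independent weights (1) in $g_Y$ and $g_Z$.

On a $d\times d$ table with $\epsilon$ at most a small multiple of $1/\log d$, tests of bounded degree thus need $d^2/(\epsilon\log d)^2$ observations, up to constants. The minimax sample size is $d/\epsilon^2$.

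**Proof sketch.** The upper bound applies Lemma 3.1 once to each margin. For the lower bound, both marginals are drawn from the heavy-tailed law, and Lemma 3.2 is applied to the columns and then to the rows.

Fixing the margins makes the cells dependent. To handle this, we add one dominant row and one dominant column and divide their counts among the other cells. Each cell then has a private $2\times2$ table in which it can move without changing any margin. See Appendices B, D and G. ∎

## 6 Discussion

No kernel of bounded order that is chosen in advance can replace the data-dependent weights in optimal $\ell_1$ tests. Three matters remain open.

First, for $n<d_1d_2$ the bounds in Theorem 5.1 differ by a factor of up to $\log d_1\log d_2$. Second, we have not tracked the dependence on $r$, so the results say nothing quantitative about growing orders. Third, Definition 2.1 does not cover tests that aggregate many kernels, or critical values that use more than the margins.

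## Appendix A. Overview and conventions

Appendix B proves the upper bounds, and Appendices C and D supply tools. Appendices E–G prove the lower bounds under the following conventions.

**Constants.** We first fix $\eta\in(0,1/10)$, small compared with $1-\alpha-\beta$. We then choose $\tau$ small, $L$ large, and finally $\theta$ small. Hidden constants never depend on $\theta$, and the constant in $O(\eta)$ is absolute.

**Priors.** We construct two priors. Outside events of probability $O(\eta)$, the first is supported on the null and the second on the alternative. It suffices to show that, for each fixed $(T,c)$, the two rejection probabilities differ by $O(\eta)$. Averaging over $(T,c)$ then bounds the worst-case power by $\alpha+O(\eta)<1-\beta$.

**Small cases.** Perturbing the uniform law on two categories, or on a $2\times2$ table, gives the usual two-point bound $\epsilon^2\gtrsim1/n_1$, or $1/n$, for all tests. We may therefore assume that the sample sizes exceed a large constant. In the two-sample problem we may assume the same of $d$.

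**Poisson counts.** If one category has probability at least $1-\delta$, the other counts are within total variation distance $\delta$ of independent Poisson variables with the same means. Indeed, the two laws agree given their total, and $d_{\rm TV}(\mathrm{Bin}(n,\delta),\mathrm{Poi}(n\delta))\le\delta$ (Barbour and Hall, 1984). We eliminate the count of the large category from $T$, which does not raise the degree. We extend $c$ arbitrarily to infeasible margins.

**Smoothing.** Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\chi_\sigma(z)=\chi(z/(\tau\sigma))$ and $\chi_0(z)=\mathbf 1(z>0)$. For $\sigma>0$, the partial derivatives of order $j\le2$ in $(z,\sigma)$ are $\lesssim\sigma^{-j}$.

## Appendix B. Proof of Lemma 3.1 and of the upper bounds

**Proof of Lemma 3.1.** Assume $x\ge0$ and $\|x\|_1=1$. The tail bound gives $\mathbb E\min\{K,w_kx_k\}^2\le2Kx_k$. Markov's inequality then yields $\mathbb P(\sum_kw_k^2x_k^2\ge K^2)\le2/K$, which is the second claim.

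Since $w_k\ge1$, the first claim is immediate if $\|x\|_2^2\ge(\log d)/d$ or if $d\le(512/\eta)^2$. Otherwise put $\tilde x_k=\min\{x_k,2(\log d)/d\}$. The truncated coordinates of $x$ have total mass at most $1/2$, so $\|\tilde x\|_2^2\ge1/(4d)$. We have $\mathbb Ew_k\ge\frac12\log d$ and $\mathbb Ew_k^2\le2\sqrt d$. Hence $\sum_kw_k\tilde x_k^2$ has mean at least $(\log d)/(8d)$, and its variance divided by its squared mean is at most
$$\frac{2\sqrt d\,\{2(\log d)/d\}^2}{(\frac12\log d)^2\,\|\tilde x\|_2^2}\le\frac{128}{\sqrt d}.$$
By Chebyshev's inequality, it exceeds half its mean with probability at least $1-\eta$. ∎

**Proof of the upper bounds.** We use one notation for both problems.

- For two samples, set $(P,Q)=(p,q)$, $n=n_1$, $M=d$ and $\ell=\log d$.
- For independence, set $Q=p\otimes q$, $M=d_1d_2$ and $\ell=\log d_1\log d_2$. Cell $i=(j,k)$ has weight $w_i=w_jw'_k$.

Put $h=P-Q$, $S=\sum_iw_ih_i^2$ and $b^2=\sum_iw_i^2(P_i+Q_i)^2$.

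*Conditional analysis.* Given the weights, the statistic has mean $S$ or $4S$. By Theorems 4.1 and 5.1 of KBW, the permutation test has type II error at most $\beta/2$ if this mean exceeds $C(\alpha,\beta)\max\{\sqrt{\psi_1/n},\sqrt{\psi_2}/n\}$. Here $\psi_1$ is the largest variance of a first-order projection of the symmetrized kernel. For two samples, $\psi_2$ is the largest of $\mathbb Eg^2(Y_1,Y_2)$, $\mathbb Eg^2(Y_1,Z_1)$ and $\mathbb Eg^2(Z_1,Z_2)$. For independence, it is the largest value of $\mathbb E[g_Y^2(Y_1,Y_2)g_Z^2(Z_l,Z_{l'})]$ over $(l,l')=(1,2),(1,3),(3,4)$.

In both problems these three expectations are $\sum w_i^2P_i^2$, $\sum w_i^2P_iQ_i$ and $\sum w_i^2Q_i^2$. Thus $\psi_2\le b^2$.

Let $f_i=w_ih_i$. Up to additive constants, the projections are $f_Y$ and $-f_Z$ for two samples, and $2(f_{YZ}-\sum_kf_{Yk}q_k-\sum_jf_{jZ}p_j)$ for independence. Jensen's inequality gives $\psi_1\lesssim\sum_i(P_i+Q_i)f_i^2\le bS$. It is therefore enough that $nS/b$ exceed a large constant.

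*Unconditioning.* We claim that, with probability at least $1-\beta/2$,
$$S\gtrsim\epsilon^2\ell/M\qquad\text{and}\qquad\sum_iw_i^2Q_i^2\lesssim1.$$
For two samples this is Lemma 3.1. For independence, the second sum factorizes and the lemma applies to each factor.

For the first bound, let $X_j^2=\sum_kw'_kh_{jk}^2$. Each row satisfies $X_j^2\gtrsim\|h_{j\cdot}\|_1^2(\log d_2)/d_2$ with probability at least $1-\eta$. By Markov's inequality, such rows carry at least half of $\|h\|_1$ with probability at least $1-2\eta$. Applying Lemma 3.1 to $(X_j)$, given $w'$, proves the claim for small $\eta$.

Now suppose that $4\ge\epsilon^2\ge CM/(n\ell)$ with $C$ large. Then $n\ge\sqrt M\ge\max_iw_i$, so $b^2\lesssim1+\sum_iw_i^2h_i^2\le1+nS$. Also $nS\gtrsim C$. Hence $nS/b$ is as large as required. The level is $\alpha$ conditionally on the weights. ∎

## Appendix C. Proof of Lemma 3.2

Theorem 8 of Carbery and Wright (2001) states that, under any log-concave probability measure, a polynomial $R$ of degree at most $s$ satisfies
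$$\mathbb P(|R|<\delta\|R\|_2)\le Cs\,\delta^{1/s}. \tag{2}$$
In particular $\|R\|_2\le C(s)\|R\|_1$. In this appendix, hidden constants depend only on $s$.

**Step 1. Two properties of $[Q]$.** By equivalence of norms, a univariate polynomial $f$ of degree at most $s+2$ satisfies $\sup_{[0,4z]}|f|\lesssim\mathbb E|f(z\zeta_1)|$. So when one level varies within $\mathcal A'$ and the others are fixed,
$$[Q](z')\lesssim[Q](z)\quad\text{for }z'\le2z. \tag{3}$$

Next fix $a\in\mathcal A'$. Let $f_k(x)$ be the mean of $Q$ when its $k$th argument is set to $x$. Orthogonality and (2) give
$$\sum_k\operatorname{Var}f_k(a_k\zeta_k)\le\mathbb EQ^2\lesssim[Q]^4.$$
Apply the univariate inequality to $f_k-[Q]^2$. It shows that resetting $a_k$ to $1$ changes $[Q]^2$ by at most a constant times the standard deviation of $f_k(a_k\zeta_k)$. So only boundedly many such resets can lower $[Q]^2$ below half its value.

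Call $k$ *pivotal* if its reset does so for $Q_0$ or $Q_*$. Every $a\in\mathcal A'$ has boundedly many pivotal coordinates.

**Step 2. One coordinate.** Fix $k$ and the other levels, with $\sum_{j\ne k}a_j\le KD$. Every value of $a_k$ then gives a point of $\mathcal A'$. Put $\varrho=[Q_*]/[Q_0]$. At a level where $k$ is pivotal, we use $[Q_k]/[Q_0]\le\varrho$.

Let $z$ be the largest level at which $k$ is not pivotal. It exists because $1$ is such a level. For $a_k\le z$, (3) gives
$$[Q_k](a_k)\lesssim[Q_k](z)\le[Q_*](z)/z,\qquad [Q_0](a_k)\gtrsim[Q_0](1)\gtrsim[Q_0](z).$$
Thus $[Q_k]/[Q_0]\lesssim\varrho(z)/z$ at all nonpivotal levels.

If $z<2^m$, the level $2z$ is pivotal, has probability $1/(4mz)$, and satisfies $\varrho(2z)\asymp\varrho(z)$ by (3). If $z=2^m$, then $\varrho(z)/z\lesssim\varrho(1)/D$. In either case,
$$\mathbb E_{a_k}\frac{[Q_k]}{[Q_0]}\lesssim m\,\mathbb E_{a_k}\big[\varrho\,\mathbf 1(k\text{ pivotal})\big]+\frac1D\,\mathbb E_{a_k}\varrho .$$
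Since $\mathcal A\subset\{\sum_{j\ne k}a_j\le KD\}\subset\mathcal A'$, integrating over the other levels and summing over $k$ proves the lemma. ∎

## Appendix D. Anti-concentration given the margins

A *Bernoulli sum* is a sum of independent Bernoulli variables, or a Poisson variable. Hypergeometric variables are Bernoulli sums in law (Vatutin and Mikhailov, 1982).

**Lemma D.1.** For every $s$ and $\eta$ there are $\delta>0$ and $L_0$ with the following property. If $R$ is a polynomial of degree at most $s$ in independent Bernoulli sums $z_i$ with variances at least $L_0$, then
$$\mathbb P(|R|<\delta\|R\|_2)\le\eta,\qquad\|R\|_2\le C(s)\|R\|_1, \tag{4}$$
$$\sum_i\operatorname{Var}(z_i)\,\|\partial R/\partial z_i\|_2^2\le C(s)\operatorname{Var}R. \tag{5}$$

*Proof.* The $j$th cumulant of a Bernoulli sum, $j\ge2$, is at most $C(j)$ times its variance in absolute value. As $L_0\to\infty$, the standardized variables therefore converge to a Gaussian in law and in all moments, uniformly over the class. Couple each $z_i$ with its own Gaussian by quantiles. Its first $s$ orthonormal polynomials are then within $o(1)$ of the Hermite polynomials in $L^2$.

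Expand $R$ in products of orthonormal polynomials, and let $\tilde R$ be the Hermite expansion with the same coefficients. Terms of $R-\tilde R$ that involve different sets of variables are orthogonal, and each set carries at most $2^s$ terms. Hence $\|R-\tilde R\|_2=o(1)\|R\|_2$, uniformly in the number of variables.

Applying (2) to $\tilde R$ and Chebyshev's inequality to $R-\tilde R$ gives the first part of (4). The second part follows from the case $\eta=1/2$.

In one variable, (5) follows from the convergence of moments. The general case follows because Hoeffding's decomposition gives $\sum_i\mathbb E\operatorname{Var}_{z_i}R\le s\operatorname{Var}R$. ∎

We use two models. In both, a hidden vector $\omega$ is uniform on a box. Given $\omega$, the counts are independent Poisson variables. Their means are at least $L$, and both the means and the $\lambda_i$ below are polynomials of degree at most two in $\omega$.

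- **Model I.** The counts $V_i,W_i$ have means $\lambda_i$ and $\lambda_in_2/n_1$. Put $\partial_i=\partial/\partial V_i-\partial/\partial W_i$.
- **Model II.** The counts are $O_{jk}$ with $j,k\ge0$ and $(j,k)\ne(0,0)$. For $i=(j,k)$ with $j,k\ge1$, the mean of $O_i$ lies in $[\lambda_i/2,2\lambda_i]$. The mean of $O_{j0}$ is at least the sum of the other means in its row, and likewise for $O_{0k}$ in its column. Put $\partial_i=\partial/\partial O_{jk}-\partial/\partial O_{j0}-\partial/\partial O_{0k}$.

Each $\partial_i$ differentiates in a direction that preserves the margins. In both models, (4) extends to polynomials $R$ in the counts and $\omega$ jointly. To see this, apply (4) given $\omega$, and then apply (2) to the polynomial $\mathbb E[R^2\mid\omega]$.

**Lemma D.2.** In either model, put $\Gamma=\sum_i\lambda_i(\partial_iT)^2$ and $\sigma^2=\mathbb E\Gamma$. There is $\tau(r,\eta)>0$ such that, for $L\ge L(r,\eta)$ and every function $c$ of the margins,
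$$\mathbb P(|T-c|<\tau\sigma)\le4\eta.$$

*Proof.* Assume $\sigma>0$. We first construct a $\sigma$-field $\mathcal G$ that determines the margins, given which the counts move independently in the directions $\partial_i$.

In Model I, let $\mathcal G$ be generated by $\omega$ and the margins. The variables $z_i=V_i$ are conditionally independent and binomial.

In Model II, use Poisson splitting. For each $i=(j,k)$, take from $O_{j0}$ and from $O_{0k}$ an independent piece with the same mean as $O_i$, and add a fresh fourth Poisson variable with this mean. These form a $2\times2$ table in which $O_i$ is opposite the fresh variable. Let $\mathcal G$ be generated by $\omega$, the margins of all these tables, and the unused parts of $O_{j0}$ and $O_{0k}$. The variables $z_i=O_i$ are conditionally independent and hypergeometric.

Call $i$ *bad* if $\operatorname{Var}(z_i\mid\mathcal G)<\lambda_i/432$. This requires one of its two or four Poisson variables to deviate from its mean by more than half of that mean. Given $\omega$, it has probability at most $16/L$. Write $\Gamma=\Gamma_{\rm good}+\Gamma_{\rm bad}$ accordingly. Let $\mathcal G'$ add the bad $z_i$ to $\mathcal G$.

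Each of the following fails with probability at most $\eta$, with constants $\delta,C$ that do not depend on $L$.

1. $\Gamma\ge\delta\sigma^2$. This is the joint form of (4).
2. $\Gamma_{\rm bad}\le\delta\sigma^2/2$, for large $L$. Indeed, the Cauchy–Schwarz inequality and (4), applied to $(\partial_iT)^2$ given $\omega$, show that $\mathbb E\Gamma_{\rm bad}\le CL^{-1/2}\sigma^2$.
3. $\Gamma_{\rm good}\le(C/\eta)\operatorname{Var}(T\mid\mathcal G')$. This follows from (5) and Markov's inequality, given $\mathcal G'$.
4. $(T-c)^2\ge\delta^2\operatorname{Var}(T\mid\mathcal G')$. This is (4), given $\mathcal G'$.

Together these give $(T-c)^2\ge\eta\delta^3\sigma^2/(2C)$. ∎

## Appendix E. Proof of the lower bound in Theorem 4.1

**Step 1. Construction of the priors.** Label the categories $0,\dots,D$, where $D=d-1$, and take $m$ as in Section 3. Put
$$\rho=\frac{n_1}{n_1+n_2},\quad\mu=\frac{\eta^2n_1}{4D},\quad v=\max\{L,2\mu\},\quad\gamma=\frac\mu v,\quad t=\min\{\mu,\sqrt{\mu/m}\}.$$
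Let $0\le\vartheta\le\theta\le1/2$. Independently, each category $k\ge1$ has one of three types:

- *heavy*, with probability $\gamma$: here $\lambda_k=u_k\zeta_k$ and $h_k=0$, where $u_k=va_k$ and $a_k\sim\nu_D$;
- *signal*, with probability $\vartheta$: here $\lambda_k=t$ and $h_k=\pm t$, with a uniform sign;
- *plain* otherwise: here $\lambda_k=t$ and $h_k=0$.

Signal and plain categories are called *light*. Set
$$p_k=\frac{\lambda_k+h_k}{n_1},\qquad q_k=\frac{\lambda_k}{n_1}-\frac{h_k}{n_2},$$
and give the remaining mass to category $0$. The null prior is $\vartheta=0$, and the alternative prior is $\vartheta=\theta$.

Since $\mathbb E\lambda_k\le4\mu$, we have $\sum_k\lambda_k\le\eta n_1$ with probability at least $1-\eta$. On this event, $p$ and $q$ are distributions with $p_0,q_0\ge1-2\eta$. At a cost of $O(\eta)$, we may thus work with independent counts $V_k\sim\mathrm{Poi}(n_1p_k)$ and $W_k\sim\mathrm{Poi}(n_2q_k)$, with no restriction on $\sum_k\lambda_k$.

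For large $D$, the alternative prior has at least $\theta D/2$ signal categories with probability at least $1-\eta$. In that case
$$\|p-q\|_1^2\ge\Big(\frac{\theta Dt}{2n_1}\Big)^2\asymp\theta^2\min\Big\{1,\frac d{n_1\log d}\Big\}.$$

**Step 2. Smoothing.** Let $\mathcal F$ record which categories are heavy, their values $u_k$, and the counts of the light categories. Given $\mathcal F$, the heavy counts follow Model I. Write $\|\cdot\|$ for the $L^2$ norm given $\mathcal F$, and define
$$F=(\sqrt{\lambda_l}\,\partial_lT)_{l\text{ heavy}},\qquad\sigma=\|F\|,\qquad\Phi=\chi_\sigma(T-c).$$
By Lemma D.2, $\mathbb E_\vartheta\Phi$ is within $4\eta$ of the rejection probability. It suffices to prove
$$\Big|\frac{d}{d\vartheta}\mathbb E_\vartheta\Phi\Big|\lesssim1, \tag{6}$$
and then to take $\theta$ small.

**Step 3. Influences.** Fix $k$ and use the coordinates $x=V_k-\rho N_k$ and $y=\rho N_k$, so that $\partial_k=\partial/\partial x$. Let $F^{(k)}$ be $F$ without its $k$th component, if it has one. Expand
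$$T=\sum_{i,j}y^ix^jT_{ij},\qquad F^{(k)}=\sum_{i,j}y^ix^jF_{ij}.$$
Define $s_k=\|F_{00}\|$ and
$$I_k(u)^2=\sum_{(i,j)\ne(0,0)}u^{2i+j}\|F_{ij}\|^2+\sum_{i\ge0,\,j\ge1}u^{2i+j}\|T_{ij}\|^2 .$$
Let $B_k^2$ be the part of $I_k(v)^2$ with $j\ge2$. All these quantities depend only on the categories other than $k$. With the convention $0/0=0$, put
$$J_k=\min\{1,I_k(v)^2/s_k^2\},\qquad J_k'=\min\{1,B_k/s_k\}.$$
We claim that, for every $\vartheta$,
$$\sum_k\mathbb E_\vartheta J_k\lesssim\frac1\gamma,\qquad\sum_k\mathbb E_\vartheta J_k'\lesssim\frac m\gamma. \tag{7}$$

Suppose that $k$ is heavy with $u_k=u$. As $u\to\infty$, the pair $(y/u,\ x/\sqrt{(1-\rho)u})$ converges in all moments to $(\zeta,\sqrt\zeta\,G)$, where $G$ is an independent standard Gaussian. The convergence is uniform in $\rho\le1/2$. The limit has a density, so its nonconstant monomials have a nonsingular covariance matrix. For large $L$ it follows that
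$$\sigma^2\lesssim s_k^2+I_k(u_k)^2,\qquad I_k(u_k)^2\lesssim\|F-\mathbb E_kF\|^2+\|\sqrt{\lambda_k}\,\partial_kT\|^2,$$
where $\mathbb E_k$ integrates out $(\zeta_k,V_k,W_k)$.

Each component of $F$ is a sum of functions of at most $r$ categories. By Hoeffding's decomposition, $\sum_{k\text{ heavy}}\|F-\mathbb E_kF\|^2\le r\sigma^2$. Therefore $\sum_{k\text{ heavy}}I_k(u_k)^2\lesssim\sigma^2$, and almost surely
$$\sum_{k\text{ heavy}}\min\{1,I_k(u_k)^2/s_k^2\}\lesssim1 .$$
Category $k$ is independent of $(s_k,I_k(\cdot))$. Taking expectations thus gives
$$\gamma\sum_k\mathbb E_\vartheta\,\mathbb E_{a\sim\nu_D}\min\{1,I_k(va)^2/s_k^2\}\lesssim1. \tag{8}$$

The first part of (7) follows because $I_k$ is nondecreasing. For the second, note that $I_k(va)\ge aB_k$. If $J_k'\ge1/D$, some level $a$ lies in $[1/J'_k,2/J'_k]$. This level has probability at least $J'_k/(4m)$ and makes the minimum in (8) equal to one. The indices with $J_k'<1/D$ contribute at most one in total. This proves (7).

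**Step 4. Changing one category.** Condition on the part of $\mathcal F$ that concerns the categories other than $k$. Let $f(h)$ be the mean of $\Phi$ when $k$ is light with $h_k=h\in[-t,t]$. Put $\Delta_k=\frac12\{f(t)+f(-t)\}-f(0)$. Then $\frac d{d\vartheta}\mathbb E_\vartheta\Phi=\sum_k\mathbb E_\vartheta\Delta_k$. We show that
$$|\Delta_k|\lesssim\min\{1,t^2\}J_k+\frac{t^2}vJ_k'. \tag{9}$$

Write $\bar\Phi(N_k,V_k)=\mathbb E[\Phi\mid\mathcal F]$. Differentiating the Poisson probabilities gives
$$f''(h)=\mathbb E_h\big[\bar\Phi(N_k+2,V_k+2)-2\bar\Phi(N_k+2,V_k+1)+\bar\Phi(N_k+2,V_k)\big]. \tag{10}$$
The three terms have the same margins, and hence the same $c$. We have $|\Delta_k|\le\frac12t^2\sup|f''|$ and, trivially, $|\Delta_k|\le\min\{1,t^2\}$.

Let $I=I_k(v)$ and $R=1+|x|/\sqrt v+y/v$. Along the segment joining the three points in (10), for some $C_0=C_0(r)\ge1$,
$$\|F-F_{00}\|\le C_0R^rI,\qquad\|\partial_kT\|+\|\partial_kF\|\lesssim\frac{R^rI}{\sqrt v},\qquad\|\partial_k^2T\|+\|\partial_k^2F\|\lesssim\frac{R^rB_k}v .$$
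If $I=0$, neither $T$ nor $\sigma$ depends on $x$, so $\Delta_k=0$. If $C_06^rI>s_k/2$, then $J_k\gtrsim1$ and the trivial bound gives (9). Assume that neither holds, and split (10) according to the size of $R$.

*The event $C_0R^rI\le s_k/2$.* Along the segment we have
$$\sigma\ge s_k/2,\qquad|\partial_k\sigma|\le\|\partial_kF\|,\qquad|\partial_k^2\sigma|\le\|\partial_k^2F\|+\|\partial_kF\|^2/\sigma.$$
By the chain rule, the second difference in (10) is $\lesssim R^{2r}(J_k+J_k')/v$.

*The complementary event.* The means of $x$ and $y$ are $h$ and $t$, with $|h|\le t\le\sqrt v$. Their higher cumulants are $\lesssim t$. So $R\le3+Z$ for a variable $Z\ge0$ with $\mathbb EZ^{2r}\lesssim(t+t^r)/v^r$. Since $r\ge2$, this gives
$$\mathbb ER^{2r}\lesssim1,\qquad t^2\,\mathbb EZ^{2r}\lesssim\min\{1,t^2\}.$$
On the present event $R>6$, so $Z\ge R/2$ and $Z^{2r}\gtrsim1/J_k$. By Markov's inequality, $t^2$ times its probability is $\lesssim\min\{1,t^2\}J_k$.

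Adding the two contributions, and using $t^2/v\le\min\{1,t^2\}$, proves (9).

**Step 5. Completion of the proof.** We have $t^2/v\le\gamma/m$. We also have $\min\{1,t^2\}\le2L\gamma$, because either $v=L$ or $\gamma=1/2$. Thus (7) and (9) give (6). ∎

## Appendix F. Proof of Proposition 4.3

Label the categories so that $|g(j,j)+g(k,k)-2g(j,k)|$ is largest at $\{j,k\}=\{0,1\}$. Replacing $g$ by
$$G_{jk}=g(j,k)-g(j,0)-g(0,k)+g(0,0)$$
does not change $U_{n_1,n_2}$. After a positive rescaling, either $G=0$, or $|G_{11}|=1$ and all $|G_{jk}|\le3/2$.

Let $x=V-\rho N$. Expanding the statistic shows that, up to a positive factor and an additive function of $N$, it equals
$$T=x^\top Gx+\frac{n_2-n_1}{n_1+n_2-2}\sum_kx_k\Big\{\frac{2(GN)_k}{n_1+n_2}-G_{kk}\Big\}.$$

Use the Poisson model of Appendix E with the following changes. Category $1$ is heavy with $u_1=u=\eta n_1/4$. Categories $2,\dots,D$ are plain under the null and signal under the alternative, with $t=\theta\min\{n_1/D,\sqrt{n_1/D}\}$. Then $\sum_k\lambda_k\le\eta n_1$, and the separation is at least $(D-1)t/n_1$, which has the claimed order. The law of $N$ is the same under both priors, and this settles the case $G=0$.

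Otherwise, given the light counts, $\sigma^2\ge4u\,\mathbb E\operatorname{Var}(x_1\mid N)\ge u^2$. By Lemma D.2, we may replace the test by $\chi_u(T-c)$.

Now change the light categories from plain to signal one at a time. While category $k$ is being changed, the other $x_j$ are independent and centered, with total variance $\lesssim n_1$. So $\mathbb E(\partial_kT)^2\lesssim n_1$ along the segment in (10), and $|\partial_k^2T|\le3$. By (10), each change alters the mean of $\chi_u(T-c)$ by
$$\lesssim t^2\Big(\frac{n_1}{u^2}+\frac1u\Big)\lesssim\frac{t^2}{n_1}.$$
The total is $\lesssim\theta^2$, which is at most $\eta$ for small $\theta$. ∎

## Appendix G. Proof of the lower bound in Theorem 5.1

**Step 1. Construction of the priors.** Put $K=2/\eta$ and $\eta_0=\eta/\{2(K+4)\}$. Choose $D_l\le d_l-1$, for $l=1,2$, such that
$$D_1D_2\asymp\min\{n,d_1d_2\},\qquad v:=\frac{\eta_0^2n}{D_1D_2}\ge2L.$$
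Let $m_l=\lceil\log_22D_l\rceil$ and $t^2=\theta v/(m_1m_2)$. We use rows $0,\dots,D_1$ and columns $0,\dots,D_2$.

Draw independently $a_j\sim\nu_{D_1}$, $a_k'\sim\nu_{D_2}$, $\zeta_j,\zeta_k'\sim\mathrm{Unif}[1,2]$ and $\xi_{jk}\sim\mathrm{Unif}[-1,1]$. For $j,k\ge1$ and $0\le s\le t$, set
$$p_j=\frac{\eta_0a_j\zeta_j}{D_1},\qquad q_k=\frac{\eta_0a_k'\zeta_k'}{D_2},\qquad\lambda_{jk}=np_jq_k,\qquad nP_{jk}=\lambda_{jk}+s\xi_{jk}.$$
Fill in row $0$ and column $0$ so that $P$ has marginals $p$ and $q$. The null prior is $s=0$, and the alternative prior is $s=t$.

Both level vectors lie in their sets $\mathcal A$ with probability at least $1-2\eta$. Whenever they lie in the larger sets $\mathcal A'$, we have $p_0,q_0\ge1-\eta$ and $t\le v/2\le\lambda_{jk}/2$. Consequently
$$P_{j0}\ge p_j/2,\qquad P_{0k}\ge q_k/2,\qquad P_{00}\ge1-2\eta.$$
We may therefore pass to Poisson counts. Given the levels, they follow Model II with $\omega=(\zeta,\zeta',\xi)$. We also record that
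$$nP_{j0}\cdot nP_{0k}\ge nv/4\ge D_1D_2v. \tag{11}$$

With probability at least $1-\eta$, we have $\sum|\xi_{jk}|\ge\eta D_1D_2/4$. At $s=t$ this gives
$$\|P-p\otimes q\|_1^2\gtrsim\frac{\theta D_1D_2}{nm_1m_2},$$
which is at least the order claimed.

**Step 2. Differentiating in $s$.** Fix the levels. Until Step 4, expectations and norms are over $\omega$ and the counts. For $i=(j,k)$, let the operators $S$, $A$ and $B$ add one to $O_{jk}$, $O_{j0}$ and $O_{0k}$, respectively. Differentiating a Poisson expectation with respect to the perturbation $s\xi_i$ applies the operator
$$S-A-B+1=\nabla_i+(A-1)(B-1),\qquad\text{where }\nabla_i=S-AB.$$
The difference $\nabla_i$ compares two tables with the same margins, along the direction $\partial_i$.

For a Poisson variable with mean $\mu$ and shift $A$, summation by parts and the Cauchy–Schwarz inequality give
$$|\mathbb E(A-1)f|\le\|f\|_2/\sqrt\mu,\qquad|\mathbb E(A-1)^2f|\le\sqrt2\,\|f\|_2/\mu.$$
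These bounds tensorize over $O_{j0}$ and $O_{0k}$. Also $\mathbb E[\xi f(\xi)]=\frac12\mathbb E[(1-\xi^2)f'(\xi)]$ for $\xi\sim\mathrm{Unif}[-1,1]$, so the derivative in $s$ involves the square of the operator above.

Let $\Phi$ be a function of the counts and of $(\zeta,\zeta')$ with polynomial growth. Expanding the square and using (11), we obtain
$$\Big|\frac d{ds}\mathbb E\Phi\Big|\lesssim s\sum_i\Big(\|\nabla_i^2\Phi\|_1+\|\nabla_i\Phi\|_2^2+\frac{1+\|\Phi\|_2}{D_1D_2v}\Big). \tag{12}$$

If every $\partial_iT$ vanishes identically, then $\nabla_i$ annihilates the test. By (12), its rejection probability changes by $\lesssim t^2/v\le\theta$, and we are done. We now assume otherwise.

**Step 3. The smoothed test.** Put
$$F=(\sqrt{\lambda_i}\,\partial_iT)_i,\qquad\Gamma=|F|^2,\qquad\sigma(s)^2=\mathbb E\Gamma>0,\qquad G=(T,F).$$
The means in row $0$ and column $0$ dominate the sums of the other means in their columns and rows. So (5) gives $\sum_i\lambda_i\mathbb E[(\partial_iR)^2\mid\omega]\lesssim\mathbb E[R^2\mid\omega]$ for every polynomial $R$ of degree at most $r$. Applying this once and then a second time yields
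$$\sum_i\mathbb E\big[\lambda_i|\partial_iG|^2\big]\lesssim\sigma^2,\qquad\sum_i\mathbb E\big[\lambda_i^2|\partial_i^2G|^2\big]\lesssim\sigma^2. \tag{13}$$

Let $\Phi$ be either $\chi_\sigma(T-c)$ or $\Gamma/\sigma^2$, with $\sigma$ held at its current value. Then
$$\|\Phi\|_2\lesssim1,\qquad\|\nabla_i\Phi\|_2\lesssim\frac{\|\partial_iG\|_2}\sigma,\qquad\|\nabla_i^2\Phi\|_1\lesssim\frac{\|\partial_iG\|_2^2}{\sigma^2}+\frac{\|\partial_i^2G\|_2}\sigma. \tag{14}$$
To verify (14), write each difference as an integral of $\partial_i\Phi$ or $\partial_i^2\Phi$ along a segment on which $c$ is constant. By Taylor's formula and (5), a bounded translation of three counts increases the $L^2$ norm of a polynomial by at most a constant factor. For the first choice of $\Phi$, the chain rule now gives (14). For the second, use (4) to pass from $L^2$ to $L^1$ norms, together with
$$\partial_i\Gamma=2\langle F,\partial_iF\rangle,\qquad\partial_i^2\Gamma=2|\partial_iF|^2+2\langle F,\partial_i^2F\rangle.$$

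In (12), the first choice of $\Phi$ bounds the derivative of the smoothed test at fixed $\sigma$. The second bounds $|\sigma'(s)|/\sigma(s)$, which controls the effect of the changing scale. Since $\lambda_i\ge v$, (12)–(14) give
$$\Big|\frac d{ds}\mathbb E\,\chi_{\sigma(s)}(T-c)\Big|\lesssim s\Big(\frac1v+\sum_i\frac{\|\partial_i^2G\|_2}{\sigma}\Big). \tag{15}$$

**Step 4. Completion of the proof.** Poisson moments are polynomials in the means. Therefore, at fixed $s$, the conditional expectations of $\Gamma$ and of $|\partial_{jk}^2G|^2$ given $(p,q)$ are polynomials $Q_0$ and $Q_{jk}$ in $x_j=a_j\zeta_j$ and $x_k'=a_k'\zeta'_k$. Their degrees are bounded in terms of $r$, and they are nonnegative when the levels lie in $\mathcal A'\times\mathcal A'$.

Apply Lemma 3.2 first to the column levels, for each fixed $j$ and fixed row levels, after averaging over $\zeta$. Apply it next to the row levels, with the polynomials $\sum_k(x_k')^2Q_{jk}$ averaged over $\zeta'$. Since $\lambda_{jk}=vx_jx_k'$, the result is
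$$\mathbb E_{a,a'}\bigg[\mathbf 1_{\mathcal A\times\mathcal A}\sum_i\frac{\|\partial_i^2G\|_2}\sigma\bigg]\lesssim m_1m_2\,\mathbb E_{a,a'}\bigg[\mathbf 1_{\mathcal A'\times\mathcal A'}\frac{\big(\sum_i\mathbb E[\lambda_i^2|\partial_i^2G|^2]\big)^{1/2}}{v\,\sigma}\bigg]\lesssim\frac{m_1m_2}v,$$
where the last step uses (13).

Average (15) over the levels in $\mathcal A\times\mathcal A$ and integrate over $0\le s\le t$. The mean of the smoothed test changes by $\lesssim t^2m_1m_2/v=\theta$. By Lemma D.2, smoothing costs at most $4\eta$ at each end. For small $\theta$, the two rejection probabilities thus differ by $O(\eta)$. ∎
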